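# Iterated Johnson Transformations at a Boundary Jump: One Logarithm per Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang and Marron proposed applying Johnson transformations repeatedly before kernel smoothing, and found that two steps are usually enough. We ask how many steps are needed when the density jumps at an endpoint of its support, as the exponential and uniform densities do. We consider twice continuously differentiable densities on an interval or a half-line, with such a jump and under mild tail conditions, and we use a nonnegative kernel with a global bandwidth. For each fixed $k\ge1$, the smallest integrated squared error attainable with $k$ steps has exact order $(\log_k n/n)^{4/5}$ in probability, where $\log_k$ is the $k$-fold iterated logarithm. Thus every step improves the rate, and no fixed number of steps gives the usual rate $n^{-4/5}$. The number of steps necessary and sufficient for that rate is $(1+o(1))\log^*n$. The lower bounds apply to every data-driven choice of the steps and the bandwidth. The upper bounds are attained by an explicit rule that does not need to know the endpoints.

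KEY WORDS: Boundary effect; Global bandwidth; Iterated logarithm; Johnson family; Kernel estimation; Rate of convergence.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be an i.i.d. sample from a density $f$. Given an increasing transformation $g$, the transformation-kernel density estimator smooths the values $g(X_i)$ and maps the result back:

$$\hat f_{g,h}(x)=n^{-1}\sum_{i=1}^n g'(x)K_h\{g(x)-g(X_i)\},\qquad K_h(u)=h^{-1}K(u/h).\tag{1.1}$$

Yang and Marron (1996) build $g$ in steps, each taken from one of the three families of Johnson (1949). They prove that a step can usually reduce a roughness functional of a smooth density, and they report that little is gained after two steps. Their theory does not say how the error depends on the number of steps.

Their leading example is a sample of positive values piled up against the origin, and they name the exponential density as one to which their theory should apply. But the exponential density jumps at the origin. A jump slows the mean integrated squared error of the ordinary kernel estimator from $n^{-4/5}$ to $n^{-1/2}$ [van Eeden (1985), Cline and Hart (1991)]. This raises a question: *how many Johnson steps does it take to recover the rate $n^{-4/5}$?*

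Under the conditions of Sections 2 and 4, the best rates for one, two, three, … steps are

$$\Big(\frac{\log n}{n}\Big)^{4/5},\qquad \Big(\frac{\log\log n}{n}\Big)^{4/5},\qquad \Big(\frac{\log\log\log n}{n}\Big)^{4/5},\quad\dots$$

The full rate takes about $\log^*n$ steps, where $\log^*n$ is the number of logarithms needed to bring $n$ down to 1 or below. This number tends to infinity, yet it equals 3 for all $n$ from 16 to 3.8 million.

Other boundary corrections are well known; see Jones (1993), Marron and Ruppert (1994), and Hall and Park (2002). Our concern is what the iterated Johnson method can do by itself. The closest work is by Geenens (2014) and Geenens and Wang (2018). For a fixed transformation that sends the boundary to infinity, they show that the pointwise variance of (1.1) blows up there when $f(0)>0$, and they turn to local likelihood methods. Geenens and Wang also observe that it helps if the transformation diverges slowly, and our construction follows that idea. Ruppert and Cline (1994) show that iterating a nonparametric transformation reduces the order of the bias for smooth densities. We know of no earlier result that gives the best rate over compositions from a parametric family at a boundary jump.

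In Section 2 we describe the transformations and give the upper bounds. Section 3 contains examples. In Section 4 we give the lower bound and determine the number of steps. Section 5 has our conclusions, and the proofs are in the Appendix.

## 2. THE THEORY AND METHOD

A *Johnson step* is one of the maps

$$\log v,\qquad -\log(-v),\qquad \operatorname{arcsinh}v,\qquad \operatorname{arctanh}v,\tag{2.1}$$

preceded and followed by arbitrary increasing affine maps. The first two give Family 1 of Yang and Marron, the third gives Family 2, and the fourth gives Family 3. Let $\mathcal G_k$ be the set of compositions of at most $k$ steps, affine maps included.

Each $g\in\mathcal G_k$ is an increasing diffeomorphism from an open interval $D_g$ onto $\mathbb R$. We call $g$ *admissible* if $D_g$ contains the sample, and we set $\hat f_{g,h}=0$ outside $D_g$. With $S$ the support of $f$, the loss is

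$$ISE(g,h)=\int_S(\hat f_{g,h}-f)^2 .$$

Define

$$\ell_0=n,\qquad \ell_k=\max(1,\log\ell_{k-1}),\qquad \log^*n=\min\{k:\ell_k=1\}.$$

For fixed $k$ and large $n$, $\ell_k=\log_kn$. We assume the following:

- A1. $K$ is a symmetric Lipschitz probability density, with $K(0)>0$ and $K(t)\le Ce^{-|t|}$.
- A2. $S=[0,1]$ or $S=[0,\infty)$. The restriction of $f$ to $S$ is twice continuously differentiable, and $|f^{(i)}(x)|\le M(1+x)^{-i-1}$ there for $i=0,1,2$.

The Gaussian and Epanechnikov kernels satisfy A1. Assumption A2 allows $f$ to be positive at the endpoints of $S$.

The following heuristic motivates the method. The integrated variance of (1.1) is roughly proportional to $(nh)^{-1}\int fg'$. If $f(0)>0$, it therefore grows with the *length* of the image under $g$ of a neighborhood of 0. To hide the jump, $g'(0)$ must be as large as a power of $n$. A logarithm achieves this with an image of length $\log n$, and each further step from Family 2 can replace that length by its logarithm.

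For $k\ge1$, we take as first step

$$y_1=\log\frac{x+1/n}{1+1/n-x}\quad\text{if }S=[0,1],\qquad\qquad y_1=\log(x+1/n)\quad\text{if }S=[0,\infty).$$

These belong to Families 3 and 1, respectively. We continue with

$$y_j=b_j\operatorname{arcsinh}(y_{j-1}/b_j),\qquad b_j=2^{k-j},\qquad 2\le j\le k,\tag{2.2}$$

and set $g_{k,n}(x)=y_k$ and $h_{k,n}=(\ell_k/n)^{1/5}$. The scales $b_j$ keep the distortion of the central part of the density bounded as $k$ grows.

**Theorem 2.1** *Under A1 and A2, there are constants $C$ and $n_0$, depending only on $K$ and $M$, such that for all $n\ge n_0$ and all $k\ge1$,*

$$E\,ISE(g_{k,n},h_{k,n})\le C(\ell_k/n)^{4/5}.$$

*If $f$ vanishes at the endpoints of $S$, then $E\,ISE(g_{1,n},n^{-1/5})\le Cn^{-4/5}$. If $K$ has compact support, both bounds also hold with the error integrated over the whole line.*

The endpoints need not be known. Subtract the sample minimum from the data and, if the support is bounded, divide by the sample range. Apply (1.1) with $g_{k,n}$ and $h_{k,n}$ to the standardized data, and return to the original scale. If $K$ does not have compact support, set the estimate to zero outside the sample range. Call the result $\hat f_k$.

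**Theorem 2.2** *Assume A1, and suppose that A2 holds after a change of location and scale. Then for every sequence $k=k_n\ge1$,*

$$\int_{\mathbb R}(\hat f_k-f)^2=O_P\{(\ell_k/n)^{4/5}\}.$$

## 3. EXAMPLES

The uniform, exponential, half-normal and truncated normal densities satisfy A2, and also assumption A3 of the next section. For the exponential density, the first three transformations are

$$\log(x+\tfrac1n),\qquad \operatorname{arcsinh}\log(x+\tfrac1n),\qquad \operatorname{arcsinh}\big\{2\operatorname{arcsinh}\big(\tfrac12\log(x+\tfrac1n)\big)\big\}.$$

Table 1 gives the factor $\ell_k^{4/5}$ that multiplies $n^{-4/5}$ after $k$ steps.

| $n$ | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| $10^2$ | 3.39 | 1.40 | 1 |
| $10^3$ | 4.69 | 1.69 | 1 |
| $10^4$ | 5.91 | 1.89 | 1 |
| $10^6$ | 8.17 | 2.16 | 1 |

Table 1: *The factor $\ell_k^{4/5}$*

The table ignores constants, so it does not predict finite-sample errors. It does show how a rate that improves at every step is compatible with the experience that two steps are nearly enough.

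## 4. THE LIMITS OF JOHNSON FAMILIES

We now show that no other choice of steps gives a better rate. No smoothness is needed for this. We assume only:

- A3. $f=0$ on $(-\infty,0)$, $f$ is bounded and bounded away from zero on some interval $(0,a]$, and $EX_1<\infty$.

A jump at a right endpoint is covered by reflection.

**Theorem 4.1** *Under A1 and A3, there is a constant $B>1$, depending only on $f$ and $K$, such that the following holds with probability tending to one. For every $k\ge1$ with $\ell_k\ge B^k$, every admissible $g\in\mathcal G_k$ and every $h>0$,*

$$ISE(g,h)\ge B^{-k}(\ell_k/n)^{4/5}.$$

The bound holds for all $g$ and $h$ on the same event. It therefore covers Yang and Marron's stepwise rule with any pilot bandwidth, joint optimization over all the steps, and even an oracle who sees both $f$ and the sample.

**Corollary 4.2** *Assume A1, A2 and A3.*

*(1) For fixed $k\ge1$, the infimum of $ISE(g,h)$ over admissible $g\in\mathcal G_k$ and $h>0$ has exact order $(\log_kn/n)^{4/5}$ in probability.*

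*(2) With $\log^*n$ steps one can achieve $E\,ISE=O(n^{-4/5})$.*

*(3) Any rule for choosing the steps and the bandwidth that achieves $ISE=O_P(n^{-4/5})$ uses, with probability tending to one, at least*

$$\log^*n-\log^*\log^*n-2$$

*steps.*

The main point of the proof is geometric. Although a Johnson step can be very singular, there is always a short interval on which all $k$ steps are nearly affine. When lengths are measured relative to the image of that interval, one step can shorten the image of a larger interval at most to its logarithm.

## 5. CONCLUSIONS

For smooth densities on an interval or a half-line, under the assumptions above, we conclude that:

1. one Johnson step gives the rate $n^{-4/5}$ if the density vanishes at the endpoints;
2. if it jumps at an endpoint, each step gains exactly one more logarithm in the rate, and $(1+o(1))\log^*n$ steps are necessary and sufficient for $n^{-4/5}$;
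3. the best rates are attained without knowing the endpoints and without numerical optimization.

We have not determined whether Yang and Marron's roughness criterion selects steps that attain these rates. Theorem 4.1 shows only that it cannot beat them. Jumps in the interior of the support are not treated. The lower bound also depends on the logarithmic nature of the maps (2.1). It does not cover the shifted power family of Wand, Marron and Ruppert (1991), whose members can have an unbounded derivative on an interval with a bounded image.

## APPENDIX

Below, $c$ and $C$ are positive constants that may change from line to line. Neither they nor the threshold implied by "large $n$" depend on $k$, $g$ or $h$. We write $|J|$ for the length of an interval, and we put

$$Q(u)=\int(t-|u|)_+K(t)\,dt,\qquad\text{so that}\qquad \int Q=\sigma_K^2/2,\quad \sigma_K^2=\int t^2K(t)\,dt .$$

**Proof of Theorem 2.1.** Write $g=g_{k,n}$, $S_n=S\cap[0,n]$ and $\bar f=E\hat f_{g,h}$. Let $n^{-1/5}\le h\le(\log n/n)^{1/5}$.

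*The length of the image.* On $S_n$ we have $|y_1|\le\log(n+1)$ and $g'\le2n$. Put $z_j=2^{j-k}y_j$. Then $z_j=\operatorname{arcsinh}(2z_{j-1})$ and $|z_1|\le5\ell_1$. By induction,

$$|z_j|\le\log(1+4|z_{j-1}|)\le\log(21\ell_{j-1})\le5\ell_j.$$

Since $z_k=g$, it follows that

$$|g(S_n)|\le10\ell_k.\tag{6.1}$$

*Derivatives.* Regard the $y_j$ as functions of $y=y_1$, and let

$$\omega(y)=(dy_k/dy)^{-1}=\prod_{j=2}^k(1+y_{j-1}^2/b_j^2)^{1/2}.$$

Since $|y_j|\le|y|$,

$$1\le\omega(y)\le\prod_{i\ge0}(1+4^{-i}y^2)^{1/2}\le\exp\{C\log^2(2+|y|)\}.\tag{6.2}$$

Since $0<dy_j/dy\le1$, we have $|(\log\omega)'|\le\sum(2b_j)^{-1}\le1$. The same bound for the partial products gives $|d^2y_j/dy^2|\le1$. Hence $|(\log\omega)''|\le\sum\{b_j^{-2}+(2b_j)^{-1}\}\le3$. Thus $|\omega'|\le\omega$ and $|\omega''|\le4\omega$.

Let $r_1=1/y_1'(x)$ and $r=1/g'=r_1\,\omega(y_1)$. In both cases of the definition, $|r_1'|\le1$ and $|r_1r_1''|\le1/2$ on $D_g$, and $r_1\le1+x$ on $S$. Therefore

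$$|r'|=|r_1'\omega+\omega'|\le2\omega,\qquad |rr''|=\omega\,|r_1r_1''\omega+r_1'\omega'+\omega''|\le6\omega^2 .$$

The density $f_Y$ of $g(X_1)$ satisfies $f_Y(g(x))=f(x)r(x)$. On $S$ it also satisfies $f_Y''(g(x))=r(x)\beta(x)$, where

$$\beta=r^2f''+3rr'f'+(r'^2+rr'')f .$$

By A2, $|\beta|\le C\omega^2/(1+x)$, and by (6.2), $\omega^4\le Ce^{|y_1|/2}$. Now $e^{|y_1|}$ is at most $C(x+1/x)$ on the half-line and at most $C/\{x(1-x)\}$ on the interval. Hence

$$\int_S\beta^2\le C.\tag{6.3}$$

*Kernel windows.* Put $T=3\log n$. For $x\in S_n$, let $A_x=\{v\in D_g:|g(v)-g(x)|\le Th\}$. By (6.2), $dy_1/dg=\omega\le n^{o(1)}$ wherever $|y_1|\le\log(n+1)+1$. So for large $n$, $|y_1(v)-y_1(x)|\le1$ on $A_x$. Also $|d\log r/dy_1|=|r_1'+\omega'/\omega|\le2$. Therefore

$$e^{-2}\le r(v)/r(x)\le e^2,\qquad v\in A_x.\tag{6.4}$$

In the formula $\bar f(x)=g'(x)\int K(t)f_Y(g(x)-ht)\,dt$, the range $|t|>T$ contributes at most $Cne^{-T}/h\le C/n$. Thus

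$$\bar f(x)\le e^2\sup_{A_x}f+C/n\le C,\qquad x\in S_n.\tag{6.5}$$

*Variance.* At every $x$, $\operatorname{Var}\hat f_{g,h}(x)\le Cg'(x)\bar f(x)/(nh)$. By (6.1) and (6.5), its integral over $S_n$ is at most $C\ell_k/(nh)$.

For $x>n$ we have $g'\le1/n$, and so $\bar f\le C/(nh)$. Since $\int\bar f\le1$ and $\int_n^\infty f^2\le M^2/n$, the total mean squared error over $x>n$ is at most $C/(nh)$.

*Bias.* If $x\in S_n$ and $A_x\not\subset S$, then $x$ lies within $C/n$ of an endpoint. By (6.5), these points contribute $O(1/n)$.

For the other $x\in S_n$, use Taylor's formula with integral remainder, the symmetry of $K$, and (6.4). They give

$$|\bar f(x)-f(x)|\le C/n+Ch^2\int_{-T}^TQ(u)\,\big|\beta\{g^{-1}(g(x)-hu)\}\big|\,du .$$

For fixed $u$, the map $x\mapsto g^{-1}(g(x)-hu)$ has derivative at least $e^{-2}$ at these points, by (6.4). Minkowski's inequality and (6.3) now bound their integrated squared bias by $C(h^4+1/n)$. Altogether,

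$$E\,ISE(g,h)\le C\{h^4+\ell_k/(nh)\},$$

and the choice $h=h_{k,n}$ proves the first claim.

Suppose next that $f$ vanishes at the endpoints and that $k=1$. Then $f\le Cr$ on $S$. Since $r\ge1/(2n)$ on $S$, (6.4) and (6.5) give $g'\bar f\le C$ on $[0,1]$. As $g'\le1$ for $x>1$, we get $\int_Sg'\bar f\le C$. So $\ell_k$ may be replaced by 1 in the last display.

Finally, let $K$ have compact support. Outside $S$, the estimator then vanishes except within distance $Ch$ of an endpoint on the $g$-scale. This set has length $O(1/n)$, and $\bar f\le C$ on it by (6.4). Its squared bias and its variance each integrate to $O(1/n)$. Q.E.D.

**Proof of Theorem 2.2.** Condition on the one or two extreme observations used for standardization. The remaining observations are i.i.d. from $f$, truncated at those extremes and renormalized. The mass removed is $O_P(1/n)$ and $f$ is bounded, so the truncated density differs from $f$ by $O_P(1/n)$ in squared $L^2$ norm.

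With probability tending to one, the standardized truncated density satisfies A2 with a fixed constant $M$, and the scale factor is bounded away from zero and infinity. Theorem 2.1 then applies conditionally, since omitting two observations changes only the constants in its proof. The term of (1.1) that belongs to an extreme observation has squared $L^2$ norm at most $Cn^{-2}\cdot n/h$, which is also within the stated bound. Q.E.D.

To prove Theorem 4.1, we need three lemmas. After rescaling, we may assume that $0<f_0\le f\le f_1$ on $(0,1]$. Since $g/h\in\mathcal G_k$ whenever $g\in\mathcal G_k$, we may also take $h=1$, and we write $\hat f_g$ and $ISE(g)$. Fix $\delta,\kappa>0$ with $K\ge\kappa$ on $[-\delta,\delta]$. Let $\Delta=O_P(n^{-1/2})$ be the supremum distance between the empirical and the true distribution functions.

A composition $g$ of $j\le k$ steps is an increasing affine function of $u_j$, where

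$$u_0(x)=x,\qquad u_i=\tau_i(\alpha_iu_{i-1}+\gamma_i),\qquad \alpha_i>0,$$

and each $\tau_i$ is one of the maps (2.1). For a compact interval $J\subset D_g$, put

$$W=u_1'+\dots+u_j',\qquad \Sigma(J)=\int_JW=\sum_{i=1}^j|u_i(J)| .$$

Let $\exp_i$ be the $i$-fold exponential, with $\exp_0$ the identity. Controlling distortion by a sum of lengths, as in part (1) below, is a classical device of one-dimensional dynamics [de Melo and van Strien (1993)].

**Lemma 6.1** *(1) On $J$, each $u_i'$ varies by a factor of at most $e^{2\Sigma(J)}$. Moreover, $|g^{(m)}|\le C_mW^{m-1}g'$ for $m\ge2$, where $C_m$ depends only on $m$.*

*(2) If $[\frac14,\frac34]\subset D_g$, there is a closed interval $I\subset[\frac14,\frac34]$ with $|I|\ge60^{-k}/2$ and $\Sigma(I)\le1/4$.*

*(3) For this $I$ and any $J\supset I$, we have $\Sigma(J)\le\exp_{k-1}(\rho)$, where $\rho=|g(J)|/|g(I)|$.*

**Proof.** (1) The function $\Lambda_i=\log(\tau_i^{-1})'$ is one of $u$, $-u$, $\log\cosh u$ and $-2\log\cosh u$. So $|\Lambda_i'|\le2$, and each higher derivative of $\Lambda_i$ is bounded. With $w_i=u_i'$, the chain rule gives

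$$\log w_i=\text{constant}-\sum_{l\le i}\Lambda_l(u_l).$$

This proves the first claim. It also shows that $w_i'=-w_iV_i$, where $V_i=\sum_{l\le i}(\Lambda_l(u_l))'$.

Suppose that $|w_i^{(q)}|\le CW^qw_i$ for all $i$ and all $q\le m$. Repeated use of the chain rule gives $|(\Lambda_l(u_l))^{(q+1)}|\le CW^qw_l$, and hence $|V_i^{(q)}|\le CW^{q+1}$, for $q\le m$. Leibniz's rule then gives $|w_i^{(m+1)}|\le CW^{m+1}w_i$. The second claim follows by induction.

(2) Start from $I_0=[\frac14,\frac34]$, and suppose that $\sum_{1\le l<i}|u_l(I_{i-1})|\le1/4$. By (1), $u_{i-1}'$ varies by a factor less than 2 on $I_{i-1}$. Let $H$ be the image of $I_{i-1}$ under $\alpha_iu_{i-1}+\gamma_i$.

We have $\tau_i'(v)\le1/\operatorname{dist}(v,Z)$, where $Z=\{-1,1\}$ for arctanh and $Z=\{0\}$ for the other maps. The interval $H$ contains at most one point of $Z$. So it has a subinterval of length $|H|/2$ whose interior misses $Z$. The middle third $H'$ of that subinterval satisfies $\operatorname{dist}(H',Z)\ge|H'|$, and therefore $|\tau_i(H')|\le1$.

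The preimage of $H'$ has length at least $|I_{i-1}|/12$, and its images under $u_1,\dots,u_i$ have total length at most $5/4$. Cut it into five equal parts. On one of them, which we call $I_i$, the total is at most $1/4$. Take $I=I_j$.

(3) Let $\rho_i=|u_i(J)|/|u_i(I)|$, so that $\rho_j=\rho$ and $|u_i(J)|\le\rho_i/4$ for $i\geq1$. On $u_i(J)$, the derivative of $\tau_i^{-1}$ varies by a factor of at most $e^{2|u_i(J)|}$. Hence

$$\rho_{i-1}\le\rho_ie^{\rho_i/2}\le e^{\rho_i},$$

and so $\rho_i\le\exp_{j-i}(\rho)$. Since $e^t\ge2t$, summing over $i$ gives $\Sigma(J)\le\frac12\exp_{j-1}(\rho)$ when $j\geq1$. When $j=0$, $\Sigma(J)=0$. Q.E.D.

The next lemma says that the stochastic error cannot be cancelled, even by a transformation fitted to the sample. It uses two published results.

First, a ball of radius $R$ in $C^m[0,1]$ can be covered by $\exp\{C_m(R/\eta)^{1/m}\}$ sup-norm balls of radius $\eta\le R$ [Kolmogorov and Tikhomirov (1961)].

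Second, let $\xi_1,\dots,\xi_n$ be i.i.d. centered elements of a separable Hilbert space. Suppose that $\|\xi_1\|\le U$, and that $E\langle\xi_1,\phi\rangle^2\le\sigma^2$ for all unit vectors $\phi$. Then $Z=\|\sum\xi_i\|$ satisfies Talagrand's lower-tail inequality [Massart (2000)]: for a universal constant $C_0$,

$$P\{Z\le\tfrac12EZ-C_0(\sigma\sqrt{nz}+Uz)\}\le e^{-z},\qquad z>0.\tag{6.6}$$

Put $\epsilon=1/100$. We say that $g$ is *regular on* a closed interval $J\subset[0,1]\cap D_g$ if $|J|\ge n^{-\epsilon}$ and, with $N=|g(J)|$,

$$n^{-\epsilon}N\le g'\le n^{\epsilon}N,\qquad |g^{(m)}|\le nN\quad(2\le m\le1001)\qquad\text{on }J.$$

**Lemma 6.2** *With probability tending to one, every admissible $g$ that is regular on some $J$, with $N\ge n^{1/6}$, satisfies $ISE(g)\ge c\min(N/n,1)$.*

**Proof.** Choose $J_1\subset J_2\subset J$, with endpoints in $n^{-1}\mathbb Z$, such that $g(J_1)$ and both components of $g(J_2\setminus J_1)$ have length at least $N/4$. This is possible because one grid step changes $g$ by at most $n^{\epsilon-1}N$. There are at most $(n+1)^4$ such pairs $(J_1,J_2)$.

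Suppose first that $N>n^3$. With probability tending to one, every subinterval of $[0,1]$ of length $n^{-\epsilon}/4$ contains an observation, and then so does $J_1$. That observation alone gives $\int_J\hat f_g^2\ge cn^{-2-\epsilon}N\ge cn^{1-\epsilon}$, which suffices.

Now let $n^{1/6}\le N\le n^3$. Define elements of $L^2(J_1)$ by

$$\eta_i(x)=g'(x)K\{g(x)-g(X_i)\}1\{X_i\in J_2\},\qquad \tilde f_g=n^{-1}\sum\eta_i .$$

On $J_1$ we have $|\hat f_g-\tilde f_g|\le Cn^\epsilon Ne^{-N/4}\le1/n$.

For a fixed pair $(J_1,J_2)$, the function $\tilde f_g$ depends on $g$ only through the restriction of $g'$ to $J_2$. The restrictions that occur lie in a ball of radius $n^4$ in $C^{1000}(J_2)$. They therefore contain a nonrandom $n^{-6}$-net in the sup norm with at most $\exp(Cn^{\epsilon})$ members. Passing to the nearest member changes $\tilde f_g$ by at most $1/n$, because $K$ is Lipschitz. It changes $|g(J_1)|$, which lies between $N/4$ and $N$, by at most $n^{-6}$. By the union bound, it remains to prove that for each fixed $g$,

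$$P\{\|\tilde f_g-f\|\le c(N/n)^{1/2}\}\le\exp(-n^{2\epsilon}),\tag{6.7}$$

where the norm is that of $L^2(J_1)$.

Regularity gives $\|\eta_1\|^2\le Cn^\epsilon N$, and $E\eta_1(x)\le f_1n^{2\epsilon}$ for every $x\in J_1$. Since $\int\eta_1\le1$, every unit vector $\phi$ satisfies

$$E\langle\eta_1,\phi\rangle^2\le E\int\phi^2\eta_1\le f_1n^{2\epsilon}.\tag{6.8}$$

Next, $J_1$ contains $\lfloor N/(4\delta)\rfloor$ disjoint intervals $A$ with $|g(A)|=\delta$. On each of them, the Cauchy–Schwarz inequality gives

$$\int_AE\eta_1^2\ge\kappa^2f_0|A|\int_Ag'^2\ge\kappa^2f_0\delta^2 .$$

Hence $E\|\eta_1\|^2\ge cN$.

Let $\Pi$ be the projection onto the orthogonal complement of the bias $E\eta_1-f$, and put $\xi_i=\Pi(\eta_i-E\eta_1)$. Then

$$Z=\Big\|\sum\xi_i\Big\|\le n\|\tilde f_g-f\|.$$

By (6.8), centering and projecting each reduce the second moment by at most $f_1n^{2\epsilon}$. So $EZ^2\ge cnN$.

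We may take $U^2=Cn^\epsilon N$, which is less than $EZ^2$, and $\sigma^2=f_1n^{2\epsilon}$. Expanding the fourth power gives

$$EZ^4\le3(EZ^2)^2+U^2EZ^2\le4(EZ^2)^2.$$

Hölder's inequality then yields $EZ\ge\frac12(EZ^2)^{1/2}\ge c(nN)^{1/2}$. With $z=n^{2\epsilon}$, both $\sigma\sqrt{nz}$ and $Uz$ are $o\{(nN)^{1/2}\}$, uniformly in $N\ge n^{1/6}$. Thus (6.6) implies (6.7). Q.E.D.

The last lemma bounds the bias from below. As in Devroye and Penrod (1984), the reason is that a probability density must have some curvature.

**Lemma 6.3** *Let $g$ be admissible, and let $I\subset J\subset[0,1]\cap D_g$ be closed intervals with the same right endpoint. Suppose that $P(X_1\in I)\ge p>0$. Put $N=|g(J)|$ and $\rho=N/|g(I)|$. There are constants $c_1$ and $C_1$, depending only on $K$, such that if $\rho\ge C_1p^{-2}$, then*

$$ISE(g)^{1/2}\ge\min\{p/2,\ c_1p^4\rho^2N^{-2}-2\Delta\}.$$

**Proof.** Let $s=|g(I)|$. If $s\le p/(2\sup K)$, then $\int_I\hat f_g\le p/2$, and so $ISE(g)^{1/2}\ge p/2$.

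Otherwise $\int_0^{s/2}Q\ge cp$. Define

$$q(t)=\int_{D_g}Q\{g(x)-t\}f(x)\,dx .$$

Then $q\ge0$ and $\int q\le\sigma_K^2/2$, and the average of $q$ over $g(I)$ is at least $\mu=cp^2/s$. Choose $t_3\in g(I)$ with $q(t_3)\ge\mu$. Put $d=2\sigma_K^2/\mu$, and choose $t_2\in[t_3-2d,t_3-d]$ with $q(t_2)\le\mu/4$. Let $t_1=2t_2-t_3$. If $C_1$ is large enough, then $4d\le N-s$, so that $[t_1,t_3]\subset g(J)$.

Write $H_t(y)=(t-y)_+$. The function

$$\chi=(H_{t_1}-2H_{t_2}+H_{t_3})/(t_3-t_2)$$

is the tent of height one on $[t_1,t_3]$. Since $K*H_t-H_t=Q(\cdot-t)$,

$$\int_{D_g}(K*\chi-\chi)(g(x))f(x)\,dx=\frac{q(t_1)-2q(t_2)+q(t_3)}{t_3-t_2}\ge\frac{\mu}{4d}=\frac{c_1p^4}{s^2}.$$

Now $\int\chi(g)\hat f_g=n^{-1}\sum(K*\chi)(g(X_i))$. The function $(K*\chi)\circ g$, extended by zero outside $D_g$, has total variation at most 2. So this average is within $2\Delta$ of $\int_{D_g}(K*\chi)(g)f$. Hence

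$$\int_J\chi(g)(\hat f_g-f)\ge c_1p^4s^{-2}-2\Delta.$$

The left side is at most $ISE(g)^{1/2}$, and $s=N/\rho$. Q.E.D.

**Proof of Theorem 4.1.** We work on the event that Lemma 6.2 holds and $\Delta\le n^{-0.45}$, with $n$ large. On this event, every admissible $g$ has $[\frac14,\frac34]\subset D_g$.

Take $B\ge60$, and let $k\ge1$ satisfy $\ell_k\ge B^k$. Then $60^k\le\ell_k\le\log n$. Let $g\in\mathcal G_k$ be admissible. We may suppose that

$$ISE(g)\le n^{-0.79},\tag{6.9}$$

since otherwise there is nothing to prove.

*Choice of the intervals.* Take $I$ from Lemma 6.1. Its probability is at least $p=f_060^{-k}/2$, and $p\ge c/\log n$. Put $\epsilon_0=10^{-4}$. Let $J$ be the largest interval in $[0,1]\cap D_g$ that has the same right endpoint as $I$ and satisfies $\Sigma(J)\le\epsilon_0\log n$.

Because $u_j$ maps $D_g$ onto $\mathbb R$, $\Sigma$ diverges at a finite endpoint of $D_g$. So $J$ is closed, it contains $I$, and either $0\in J$ or $\Sigma(J)=\epsilon_0\log n$.

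Write $N=|g(J)|$. Since $|J|\ge1/(2\log n)$, Lemma 6.1(1) gives, on $J$,

$$n^{-2\epsilon_0}N\le g'\le n^{3\epsilon_0}N,\qquad W\le n^{3\epsilon_0},\qquad |g^{(m)}|\le C_mn^{3m\epsilon_0}N .$$

Thus $g$ is regular on $J$. Lemma 6.2 and (6.9) now imply $N\le Cn^{0.21}$, and therefore $g'\le n^{0.22}$ on $J$.

*The interval $J$ does not reach the jump.* Suppose that $0\in J$. Each observation in $[0,\delta n^{-0.22}/2]$ then has $g(X_i)-g(0)\le\delta/2$. Its kernel therefore puts mass at least $\kappa\delta/2$ on the negative axis. Such observations make up a fraction at least $cn^{-0.22}$ of the sample. So $\hat f_g$ has mass at least $\lambda=cn^{-0.22}$ on the negative axis.

Let $R=2EX_1/\lambda$. By Markov's inequality,

$$\int_{S\cap[0,R]}(f-\hat f_g)\ge(1-\lambda/2)-(1-\lambda)=\lambda/2.$$

Hence $ISE(g)\ge\lambda^2/(4R)\ge cn^{-0.66}$, which contradicts (6.9).

*The image of $J$ is long.* We now know that $\Sigma(J)=\epsilon_0\log n$. By Lemma 6.1(3), $\rho=N/|g(I)|$ satisfies $\exp_{k-1}(\rho)\ge\epsilon_0\ell_1$. For $t\ge10$ we have $e^{\epsilon_0t}\le\epsilon_0e^t$, and using this $k-1$ times gives $\exp_{k-1}(\epsilon_0\ell_k)\le\epsilon_0\ell_1$. Therefore

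$$\rho\ge\epsilon_0\ell_k\ge\epsilon_0B^k .$$

If $B$ is large enough, the right side exceeds $C_1p^{-2}$ for every $k\ge1$. So Lemma 6.3 applies.

*Bias against variance.* Let $N_0=(p^8\ell_k^4n)^{1/5}$. For large $n$, $n^{0.19}\le N_0\le n^{0.21}$.

If $N\ge N_0$, Lemma 6.2 gives $ISE(g)\ge cN_0/n$. If $N<N_0$, then

$$p^4\rho^2N^{-2}\ge\epsilon_0^2p^4\ell_k^2N_0^{-2}=\epsilon_0^2(N_0/n)^{1/2}.$$

The right side is of larger order than $\Delta$ and of smaller order than $p$. So Lemma 6.3 again gives $ISE(g)\ge cN_0/n$. In both cases,

$$ISE(g)\ge cp^{8/5}(\ell_k/n)^{4/5}\ge c\,60^{-8k/5}(\ell_k/n)^{4/5}.$$

The constant $c$ does not depend on $B$, so enlarging $B$ completes the proof. Q.E.D.

**Proof of Corollary 4.2.** Parts (1) and (2) follow directly from Theorems 2.1 and 4.1.

For (3), put $m=\log^*n$, $m'=\log^*m$ and $k=m-m'-3$, which is positive for large $n$. Since $\ell_{m-1}>1$ and $\exp_{m'}(1)\ge m$,

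$$\ell_k>\exp_{m'+2}(1)\ge\exp(e^m).$$

Thus $\ell_k\ge B^k$ for large $n$, and $B^{-k}\ell_k^{4/5}\to\infty$. By Theorem 4.1, a rule with $ISE=O_P(n^{-4/5})$ chooses a member of $\mathcal G_k$ with probability tending to zero. Q.E.D.
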